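\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\op}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\tr}[1]{\lVert#1\rVert_{\mathrm{tr}}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\muon}{\textsc{Muon}}
\DeclareMathOperator{\msgn}{msgn}
\DeclareMathOperator{\ad}{ad}
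\allowdisplaybreaks

\title{\muon{} Simulates Arbitrary Flows on Least-Squares Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li, and Liu \cite{CLL25} showed that \muon{} with decoupled weight decay approaches the KKT set of a problem with a spectral norm constraint. We study how the iterates move along that set. Since the update has spectral norm at most one, a limiting equation for a block $Y$ of the normalized weights must have the form $\dot Y=\Phi(Y)-Y$ with $\op{\Phi}\le1$. We prove that a $C^1$-dense set of these equations actually occurs, already for linear least squares with exact gradients. For each equation in this set, each admissible choice of momentum, and each polynomially decaying learning rate, we construct a loss with the following property. From zero initialization, and with high probability from random initialization, \muon{} approaches the optimal set while $Y$ follows the equation forever. Thus $Y$ can approach a strange attractor, and its limit set can approximate any compact connected subset of the constraint ball. No other limit sets are possible.
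\end{abstract}

\section{Introduction}\label{sec:intro}

When a training loss has many minimizers, the optimizer decides which model is learned. Underdetermined least squares is the standard first test of this implicit bias. Gradient descent started at zero, for example, converges to the solution of least Euclidean norm.

The \muon{} optimizer \cite{JJB24} replaces the momentum of a weight matrix by its matrix sign, and at scale it is used with decoupled weight decay \cite{LSY25}. Chen, Li, and Liu \cite{CLL25} identified this algorithm as a member of the \textsc{Lion}-$\mathcal K$ family \cite{CLLL24}. Their main theorem says that, with decreasing step sizes, the iterates approach the set of KKT points of the loss over a spectral norm ball. They point out that this need not give convergence to a point, citing a Frank--Wolfe counterexample \cite{BCP24}. That counterexample uses a convex function assembled from infinitely many prescribed level sets. For a loss as simple as least squares, one could still hope that \muon{} selects a solution, or at least that its drift among solutions decreases some regularizer.

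We show that both hopes fail, in the strongest way that the form of the update allows. Section~\ref{sec:results} gives an overview of the following contributions.

\paragraph{Universality on least squares.} Among all differential equations that a bounded update and weight decay could generate on a $k\times k$ block, a $C^1$-dense set is generated by \muon{} on least-squares problems (Theorem~\ref{thm:main}). The number of measurements is $O(k^4)$, whatever the equation.

\paragraph{A description of the possible limit sets.} Up to closure in the Hausdorff metric, the limit sets of the block are exactly the nonempty compact connected subsets of the ball. Every hyperbolic attractor also occurs, up to orbit equivalence, as an attractor of the limiting equation (Theorem~\ref{thm:sets}).

\paragraph{Standard hyperparameters and initialization.} The results cover all momentum coefficients allowed in \cite{CLL25}, all polynomial schedules with any finite warmup, and zero or random initialization. Every matrix whose sign is taken is invertible, so no tie-breaking is involved.

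\section{Related work}\label{sec:related}

\paragraph{Nonconvergence.} \muon{} with weight decay is a Frank--Wolfe method with momentum \cite{PXA25,SW25}. The closest earlier result is that of Bolte, Combettes, and Pauwels \cite{BCP24}. They construct convex functions of any finite order of smoothness on polygons for which the Frank--Wolfe iterates do not converge. Their functions are not quadratic, their method has no momentum, and they do not prescribe a limiting flow. Moon \cite{Moo26} studies the failure of point convergence for fictitious play. \muon{} is known to fail to minimize some nonsmooth convex losses \cite{PKC26,LLZ26}, and some quadratics when the step size is constant \cite{GMB26}. In our examples the minimization succeeds.

\paragraph{Implicit bias and oscillation.} Without weight decay, \muon{} maximizes a spectral margin on separable data \cite{FST25}. Its momentum-free form, started at zero, finds an interpolant of least spectral norm for a single regression sample \cite{QHH26}. Underdetermined regression is also studied in \cite{BAP26}. The idea that a period-two oscillation causes a slow drift comes from work on the edge of stability \cite{ALP22,CDT25}. There the drift reduces sharpness, whereas ours need not decrease any function.

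\paragraph{Universal dynamics.} Arbitrary dynamics can be embedded in competitive systems \cite{Sma76} and approximated by replicator dynamics in matrix games \cite{AFP21}. We know of no earlier result of this kind for a standard optimizer that successfully minimizes a convex quadratic.

\paragraph{Techniques.} Our reduction to residuals is the duality between conditional gradient and subgradient methods \cite{Bac15}. Placing a polynomial in the corner of a product of orthogonal matrices is the block-encoding idea from quantum algorithms \cite{GSLW19}. Computing a product with a bidiagonal matrix is in the spirit of \cite{Val79}. Our slow system is a noiseless relative, with fading memory, of the self-repelling diffusions of \cite{BG17}. We compare sequences with flows as in the theory of asymptotic pseudotrajectories \cite{Ben99}.

\section{Main results}\label{sec:results}

We use the update rule of \cite{CLL25} with exact gradients:
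\begin{equation}\label{eq:muon}
\begin{aligned}
M_{t+1}&=\beta_2M_t-(1-\beta_2)\nabla\calF(X_t),\\
\widetilde M_{t+1}&=\beta_1M_t-(1-\beta_1)\nabla\calF(X_t),\\
X_{t+1}&=X_t+\eta_t(O_t-\lambda X_{t+1}),\qquad O_t=\msgn(\widetilde M_{t+1}).
\end{aligned}
\end{equation}
The associated problem is
\begin{equation}\label{eq:problem}
\min_X\calF(X)\quad\text{subject to}\quad\op{\lambda X}\le1.
\end{equation}
Its KKT points are the feasible zeros of the score $\calS(X)=\tr{\nabla\calF(X)}+\ip{\lambda X}{\nabla\calF(X)}$ \cite[Proposition 2]{CLL25}. A \emph{least-squares loss with $d$ measurements} is a function
\begin{equation}\label{eq:ls}
\calF(X)=\frac12\sum_{i=1}^d\big(b_i-\ip{A_i}{\lambda X}\big)^2,\qquad X\in\R^{n\times n}.
\end{equation}

Write $[X]_k$ for the top-left $k\times k$ block of $X$, and $\ball_k$ for the spectral norm unit ball of $\R^{k\times k}$. Put $\gamma_t=\lambda\eta_t/(1+\lambda\eta_t)$ and $Y_t=[\lambda X_t]_k$. The last line of \eqref{eq:muon} gives
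\begin{equation}\label{eq:average}
\lambda X_{t+1}=(1-\gamma_t)\lambda X_t+\gamma_tO_t,\qquad Y_{t+1}=Y_t+\gamma_t([O_t]_k-Y_t).
\end{equation}
If $[O_t]_k-\Phi(Y_t)\to0$, then $Y_t$ is an Euler scheme, with vanishing error, for
\begin{equation}\label{eq:flow}
\dot Y=\Phi(Y)-Y.
\end{equation}
The values of $\Phi$ at limit points must lie in $\ball_k$. Up to approximation, this is the only restriction.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
The following holds for a $C^1$-dense set of maps $\Phi:\ball_k\to\ball_k$. Given $0\le\beta_1\le\beta_2<1$ and a polynomial schedule, there is a least-squares loss with $O(k^4)$ measurements on which $\calS(X_t)\to0$ and $[O_t]_k-\Phi(Y_t)\to0$, with high probability over the initialization.
\end{theorem}

\begin{theorem}[Informal, see Theorem~\ref{thm:sets}]
A nonempty compact set can be approximated by limit sets of $Y_t$ on least-squares losses if and only if it is connected and contained in $\ball_k$. With $68$ measurements, $Y_t$ can converge to a strange attractor of \eqref{eq:flow}.
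\end{theorem}

Here is the mechanism. The residual vector has three parts $(c,p,q)$. The scalar $c$ belongs to a measurement that cannot be fitted inside the ball, so it stays positive. The vector $p$ has size of order $\gamma_t$ and changes sign at every step. To leading order, the axis $u$ of this oscillation is free. The part $q$, rescaled to a matrix $Q$, stores a fading average of a polynomial $B(u)$ of our choice. The second-order term of the nuclear norm couples $u$ and $Q$ through
\[
\dot u=-\tfrac12\nabla_u\ip{Q}{B(u)},\qquad\dot Q=B(u)-\kappa Q.
\]
For a tangent vector field $W$ on the sphere, the choice $B=\kappa uu^\top+Wu^\top+uW^\top$ makes $\{Q=uu^\top\}$ invariant, with motion $\dot u=W(u)$ on it. Including a fast rotation in $W$ makes this set attracting. We run \eqref{eq:flow} in coordinates that do not see the rotation, and let the matrix sign copy the result into entries that the loss does not measure.

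\section{Preliminaries}\label{sec:prelims}

\paragraph{General notation.} We write $|\cdot|$ for Euclidean and Frobenius norms, $\op{\cdot}$ for the spectral norm, and $\tr{\cdot}$ for the nuclear norm. If $U\Sigma V^\top$ is a singular value decomposition of $A$, then $\msgn(A)=U\operatorname{sgn}(\Sigma)V^\top$. The symmetric $N\times N$ matrices form the space $\Sym_N$. For $u$ on the unit sphere $S^{N-1}$, let $\Pi_u=I-uu^\top$, and let $\nabla_u$ denote the gradient along the sphere. A map on $\ball_k$ is smooth if it extends smoothly to a neighborhood.

\begin{fact}[see \cite{Wat92}]\label{fact:sign}
At an invertible matrix $A$, the nuclear norm is smooth and has gradient $\msgn(A)$. This matrix is orthogonal, and $\msgn(A)^\top A$ is symmetric positive definite.
\end{fact}

\paragraph{Dynamics.} The \emph{limit set} of a sequence is the set of its subsequential limits. A \emph{continuum} is a nonempty compact connected set. An \emph{attractor} of a flow is a nonempty compact invariant set that uniformly attracts a neighborhood of itself. The following standard fact is used only in Theorem~\ref{thm:sets}.

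\begin{fact}[Structural stability, see \cite{KH95}]\label{fact:stable}
Let $\Lambda_0$ be a hyperbolic attractor of a smooth vector field, and let $\epsilon>0$. Every vector field that is sufficiently $C^1$-close to it on a neighborhood of $\Lambda_0$ has a hyperbolic attractor that is orbit equivalent to $\Lambda_0$ and within Hausdorff distance $\epsilon$ of $\Lambda_0$.
\end{fact}

\subsection{Assumptions}

Both assumptions are in force throughout.

\begin{assumption}[Momentum]
$\lambda>0$, $0\le\beta_1\le\beta_2<1$, and $M_0=0$.
\end{assumption}

This includes no momentum ($\beta_1=0$), the usual Nesterov form ($\beta_1=\beta_2^2$), and heavy-ball momentum ($\beta_1=\beta_2$).

\begin{assumption}[Schedule]
$\eta_t>0$, $\eta_t\to0$, and $1/\eta_{t+1}-1/\eta_t$ has a finite limit.
\end{assumption}

This includes $\eta_t=\eta_0(t+1)^{-a}$ for $0<a\le1$, changed arbitrarily at finitely many steps. For $a>1/2$ these are Robbins--Monro schedules, as in \cite[Theorem 6]{CLL25}. Put $\nu=\lim(1/\gamma_{t+1}-1/\gamma_t)\ge0$. Then
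\begin{equation}\label{eq:schedule}
\gamma_t/\gamma_{t+1}=1+\nu\gamma_t+o(\gamma_t),\qquad\tau_t:=\sum_{s<t}\gamma_s\to\infty.
\end{equation}

\section{Background on \muon{} for least squares}\label{sec:background}

\subsection{Restrictions that hold for every loss}

\begin{proposition}\label{prop:necessary}
For every loss, $\limsup\op{\lambda X_t}\le1$, and the limit set of $Y_t$ is a continuum in $\ball_k$. If $[O_t]_k-\Phi(Y_t)\to0$ for a continuous $\Phi$, then $\op{\Phi}\le1$ on this limit set.
\end{proposition}

\begin{proof}
Since $\op{O_t}\le1$, \eqref{eq:average} gives $\op{\lambda X_{t+1}}-1\le(1-\gamma_t)(\op{\lambda X_t}-1)$, as in \cite[Proposition 1]{CLL25}. A bounded sequence whose increments tend to zero has a connected limit set. The last claim follows from $\op{[O_t]_k}\le1$.
\end{proof}

\subsection{The residual recursion}

We describe the loss \eqref{eq:ls} by the vector $b$ and the \emph{pencil} $A(w)=\sum_iw_iA_i$, and we put $h(w)=\tr{A(w)}$. Let $w_t=(b_i-\ip{A_i}{\lambda X_t})_i$ be the residual, so that $-\nabla\calF(X_t)=\lambda A(w_t)$. Then $M_t=\lambda A(m_t)$ and $\widetilde M_{t+1}=\lambda A(\tilde w_t)$, where $m_0=0$ and
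\begin{equation}\label{eq:filter}
m_{t+1}=\beta_2m_t+(1-\beta_2)w_t,\qquad\tilde w_t=\beta_1m_t+(1-\beta_1)w_t.
\end{equation}
Whenever $A(\tilde w_t)$ is invertible, \eqref{eq:average} and Fact~\ref{fact:sign} give
\begin{equation}\label{eq:residual}
w_{t+1}=(1-\gamma_t)w_t+\gamma_t\big(b-\nabla h(\tilde w_t)\big).
\end{equation}

\begin{lemma}\label{lem:kkt}
If $w_t$ converges, then $\calS(X_t)\to0$ and every limit point of $X_t$ solves \eqref{eq:problem}.
\end{lemma}

\begin{proof}
Let $w_\infty$ be the limit. Then $\tilde w_t\to w_\infty$. Since $\ip{A(\tilde w_t)}{O_t}=h(\tilde w_t)$, we get $\ip{A(w_\infty)}{O_t}\to h(w_\infty)$. By \eqref{eq:average}, also $\ip{A(w_\infty)}{\lambda X_t}\to h(w_\infty)$. Hence $\calS(X_t)=\lambda\big(h(w_t)-\ip{A(w_t)}{\lambda X_t}\big)\to0$. Limit points are feasible by Proposition~\ref{prop:necessary}, and $\calF$ is convex.
\end{proof}

\section{Programming the nuclear norm}\label{sec:program}

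\subsection{Encodable maps}

\begin{definition}
A map $T:S^{N-1}\to\R^{a\times a'}$ is \emph{encodable} if, for some $L\ge1$,
\[
T(u)=(u^{\otimes L}\otimes I_a)^\top C\,(u^{\otimes L}\otimes I_{a'})\quad\text{with}\quad\op{C}\le1.
\]
\end{definition}

An encodable map is an even polynomial with $\op{T}\le1$. Conversely, every even polynomial map on the sphere becomes encodable after division by any large enough constant. To see this, make it homogeneous using powers of $|u|^2$.

From now on $N=2(k^2+1)$, and we identify $\R^N$ with $\CC\times\CC^{k\times k}$. Let $J$ be the real matrix of multiplication by $i$. For $u=(u_0,u_*)$ with $u_0\ne0$, put $Z(u)=u_*/u_0$.

\begin{lemma}\label{lem:dense}
Let $\Phi_0:\ball_k\to\ball_k$ be smooth and $\epsilon>0$. There are a smooth map $\Phi:\CC^{k\times k}\to\ball_k$ and an encodable map $T$ such that $\|\Phi-\Phi_0\|_{C^1(\ball_k)}\le\epsilon$ and $T(u)=\Phi(Z(u))$ whenever $u_0\ne0$.
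\end{lemma}

\begin{proof}
Index the entries of $u_*$ by $j=1,\dots,k^2$. On the sphere define
\[
x_0=|u_0|^2=\frac1{1+|Z|^2},\qquad x_j=\frac12+\operatorname{Re}(\bar u_0u_j)=\frac12+\frac{\operatorname{Re}Z_j}{1+|Z|^2}.
\]
Each $x_j$, for $0\le j\le k^2$, has the form $u^\top S_ju$ with $0\preceq S_j\preceq I$. Also $\operatorname{Re}Z_j=(x_j-\frac12)/x_0$.

After multiplying $\Phi_0$ by a constant slightly below $1$, we may assume that it maps a neighborhood of $\ball_k$ into $\ball_k$. Using a cutoff function, choose a smooth $f:[0,1]^{k^2+1}\to\ball_k$ with $f(x(Y))=\Phi_0(Y)$ for $Y\in\ball_k$. Its Bernstein polynomial of order $\ell$ is
\[
f_\ell(x)=\sum_sf(\bar s)\prod_{j=0}^{k^2}\prod_{l=1}^\ell x_j^{s_{jl}}(1-x_j)^{1-s_{jl}},
\]
where $s$ ranges over binary arrays and $\bar s_j=\frac1\ell\sum_ls_{jl}$. This is a binomial average of values of $f$, and each partial derivative is a binomial average of difference quotients of $f$. So $f_\ell\to f$ in $C^1$. Take $\Phi(Z)=f_\ell(x(Z))$ and $T(u)=f_\ell(x(u))$ with $\ell$ large.

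Let $E_s$ be the tensor product over $(j,l)$ of $S_j$ if $s_{jl}=1$, and of $I-S_j$ otherwise. The matrix $C=\sum_sE_s\otimes f(\bar s)$ represents $T$. The $E_s$ are positive semidefinite and sum to $I$. Thus $C$ is the compression of $\bigoplus_sI\otimes f(\bar s)$ by the isometry that stacks the matrices $E_s^{1/2}\otimes I$, and $\op{C}\le1$.
\end{proof}

\subsection{The measurement matrices}

A \emph{link} is a linear map $U:\R^N\to\R^{\ell\times\ell}$ that sends unit vectors to orthogonal matrices. We need three matrix lemmas, which are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:links}
Every encodable map is the top-left block of a product $U_{2L}(u)\cdots U_1(u)$ of links.
\end{lemma}

\begin{lemma}\label{lem:chain}
Let $s,c>0$. Consider the $L\times L$ block matrix with diagonal blocks $sU_1,\dots,sU_L$, superdiagonal blocks $cV_1^\top,\dots,cV_{L-1}^\top$, and zeros elsewhere, where $U_j$ and $V_j$ are orthogonal $\ell\times\ell$ matrices. It is invertible, its nuclear norm is $\ell\phi_L(s,c)$, and the bottom-left block of its sign is
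\[
\theta_L(s/c)\,U_LV_{L-1}U_{L-1}\cdots V_1U_1.
\]
The scalar functions $\phi_L$ and $\theta_L$ depend only on $L$, and $\theta_L(x)\to(-1)^{L-1}$ as $x\downarrow0$. For even $L$,
\[
\phi_L(s,c)=(L-1)c+\frac{\sigma_Ls^2}{2c}+s^4\calR(s,c),
\]
where $\sigma_L\ge0$ and $\calR$ is smooth up to $s=0$.
\end{lemma}

\begin{lemma}\label{lem:border}
Let $c>0$, let $D$ be invertible, and put $\Theta=\msgn(D)$. For small $\rho>0$, locally uniformly in $(c,y,z,D)$, the matrix below is invertible and
\[
\left\lVert\begin{pmatrix}c&\rho y^\top\\\rho z&\rho D\end{pmatrix}\right\rVert_{\mathrm{tr}}=c+\rho\tr{D}+\frac{\rho^2}{2c}|\Theta^\top z-y|^2+\rho^3\calR,
\]
where $\calR$ is smooth in $(\rho,c,y,z,D)$ up to $\rho=0$.
\end{lemma}

\begin{proposition}\label{prop:pencil}
Let $T:S^{N-1}\to\R^{k\times k}$ be encodable, and let $B:S^{N-1}\to\Sym_N$ be an even polynomial. There are constants $n_0$ and $\sigma\ge1$ and a square pencil $A$ in the variables $(c,p,q)\in\R\times\R^N\times\Sym_N$, with $[A]_k=0$, that has the following property. Write $p=\rho u$ with $|u|=1$. Let $\rho\downarrow0$, with $c$ in a compact subset of $(0,\infty)$ and $q/\rho$ bounded. Then, uniformly, $A$ is eventually invertible, $[\msgn A]_k-T(u)\to0$, and
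\begin{equation}\label{eq:gradient}
\begin{aligned}
\partial_ch&=n_0+O(\rho^2),\\
\nabla_ph&=u+\frac1c\Big(\big(\sigma\rho-\ip{q}{B(u)}\big)u-\nabla_u\ip{q}{B(u)}\Big)+O(\rho^2),\\
\nabla_qh&=\frac1c\big(q-\rho B(u)\big)+O(\rho^2).
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
The pencil is a direct sum of two blocks.

\emph{The coupling block.} Regard $q$ and $B$ as column vectors in an orthonormal basis of $\Sym_N$. By Lemma~\ref{lem:links}, for some $\alpha_0\ge1$ the vector $B(u)$ consists of the first coordinates of $\alpha_0U_{2L}(u)\cdots U_1(u)e_1$. Choose $s>0$ with $\theta=\theta_L(s)\ne0$. Let $D(p)$ have diagonal blocks $sU_2(p),sU_4(p),\dots,sU_{2L}(p)$ and superdiagonal blocks $U_3(p)^\top,\dots,U_{2L-1}(p)^\top$, all divided by $\ell\phi_L(s,1)$. By Lemma~\ref{lem:chain}, $\tr{D(p)}=\rho$, and the bottom-left block of $\Theta=\msgn D(p)$ is $\theta U_{2L}(u)\cdots U_2(u)$.

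Let $y(p)$ have $(\alpha_0/\theta)U_1(p)e_1$ as its first block. Let $z(q)$ have $q$, padded with zeros, as its last block. All other blocks of $y$ and $z$ are zero. Then
\[
|y|=\alpha_0\rho/|\theta|\ge\rho,\qquad|z|=|q|,\qquad z^\top\Theta y=\rho\ip{q}{B(u)}.
\]
The coupling block is $\left(\begin{smallmatrix}c&y(p)^\top\\z(q)&D(p)\end{smallmatrix}\right)$.

\emph{The readout block.} Write $T$ as the top-left block of a product $\hat U_{L'}\cdots\hat U_1$ of links, with $L'$ even. Take diagonal blocks $-\hat U_1(p),\hat U_2(p),\dots,\hat U_{L'}(p)$ and superdiagonal blocks $cI$. The bottom-left block of this pencil is zero. By Lemma~\ref{lem:chain}, the same block of its sign tends to $\hat U_{L'}(u)\cdots\hat U_1(u)$. Permute the rows and columns of the direct sum to bring the entries that carry $T$ to the top-left corner.

Adding the expansions of Lemmas~\ref{lem:chain} and \ref{lem:border} gives
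\[
h=n_0c+\rho+\frac1c\Big(\frac\sigma2\rho^2+\frac12|q|^2-\rho\ip{q}{B(u)}\Big)+\rho^3\calR(c,\rho,u,q/\rho),
\]
with $\sigma\ge1$ and $\calR$ smooth. The gradient of the last term in $(c,p,q)$ is $O(\rho^2)$, which proves \eqref{eq:gradient}.
\end{proof}

\section{Analysis of the limiting dynamics}\label{sec:analysis}

The analysis has four parts.
\begin{itemize}
\item Section~\ref{ssec:slow} embeds a vector field in the slow system and finds a Lyapunov function.
\item Section~\ref{ssec:discrete} shows that the residual recursion follows this field from an open set of late states.
\item Section~\ref{ssec:init} adds two measurements that lead standard initializations into that open set.
\item Section~\ref{ssec:main} proves the main theorems.
\end{itemize}

\subsection{Lyapunov function for the slow system}\label{ssec:slow}

Let $V$ be an odd polynomial vector field tangent to $S^{N-1}$. For $\kappa>1$ put
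\[
W(u)=\kappa Ju+V(u),\qquad B(u)=\kappa uu^\top+W(u)u^\top+uW(u)^\top.
\]
Then $B$ is an even polynomial. The \emph{slow system} on $S^{N-1}\times\Sym_N$ is
\begin{equation}\label{eq:slow}
\dot u=G(u,Q):=-\tfrac12\nabla_u\ip{Q}{B(u)},\qquad\dot Q=B(u)-\kappa Q.
\end{equation}

\begin{proposition}\label{prop:slow}
We have $G(u,uu^\top)=W(u)$. Put $\Xi=Q-uu^\top$. If $\kappa$ is large enough, there is a smooth function $\calV(u,Q)$, bounded above and below by positive multiples of $|\Xi|^2$, such that $\dot\calV\le-\frac\kappa2|\Xi|^2$ along \eqref{eq:slow} whenever $|\Xi|$ is small enough.
\end{proposition}

\begin{proof}
Since $\ip{Q}{B}=\kappa u^\top Qu+2u^\top QW$, we have
\[
G=-\Pi_u\big(\kappa Qu+QW+DW^\top Qu\big),
\]
where $DW$ is the Jacobian of $W$. Differentiating $\ip{u}{W}=0$ along the sphere gives $\Pi_uDW^\top u=-W$. Therefore \eqref{eq:slow} reads
\begin{equation}\label{eq:xi}
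\dot u=W-g,\qquad\dot\Xi=-\kappa\Xi+gu^\top+ug^\top,\qquad g=\Pi_u\big(\kappa\Xi u+\Xi W+DW^\top\Xi u\big).
\end{equation}
This proves the first claim.

On $\Sym_N$, consider the skew-adjoint operator $\ad\Xi=J\Xi-\Xi J$ and the orthogonal projection $\calP_u\Xi=\Pi_u\Xi uu^\top+uu^\top\Xi\Pi_u$. Put
\[
\calL_u=-(I-\calP_u)-(I+\calP_u)\ad.
\]
Since $g=\kappa\Pi_u(\Xi-\ad\Xi)u+O(|\Xi|)$, equation \eqref{eq:xi} gives
\begin{equation}\label{eq:split}
\dot u=\kappa Ju+O(1+\kappa|\Xi|),\qquad\dot\Xi=\kappa\ad\Xi+\kappa\calL_u\Xi+O(|\Xi|),
\end{equation}
with constants independent of $\kappa$.

We claim that every eigenvalue $z$ of $\calL_u$ has negative real part. Let $\Xi\ne0$ be a complex eigenvector. From $(I+\calP_u)^{-1}\calL_u=-(I-\calP_u)-\ad$ we get, in the Hermitian inner product,
\[
\operatorname{Re}z\;\ip{\Xi}{(I+\calP_u)^{-1}\Xi}=-|(I-\calP_u)\Xi|^2.
\]
Suppose $\operatorname{Re}z\ge0$. Then $\Xi=\calP_u\Xi=vu^\top+uv^\top$ for some nonzero $v\perp u$. Applying $I-\calP_u$ to $\calL_u\Xi=z\Xi$ gives $(I-\calP_u)\ad\Xi=0$. This is impossible, because $\Pi_u(\ad\Xi)\Pi_u=v(Ju)^\top+(Ju)v^\top\ne0$.

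By the claim and compactness of the sphere,
\[
\calV=\int_0^\infty|e^{s\calL_u}\Xi|^2\,ds
\]
is smooth and comparable to $|\Xi|^2$. It does not depend on $\kappa$. In the coordinates $(u,\Xi)$, its derivative along $(0,\calL_u\Xi)$ is $-|\Xi|^2$. Its derivative along $(Ju,\ad\Xi)$ is zero, since it is invariant under $(u,\Xi)\mapsto(e^{sJ}u,e^{sJ}\Xi e^{-sJ})$. Now \eqref{eq:split} gives $\dot\calV=-\kappa|\Xi|^2+O(|\Xi|^2+\kappa|\Xi|^3)$.
\end{proof}

\subsection{Discrete dynamics with momentum}\label{ssec:discrete}

Fix $\kappa$ as in Proposition~\ref{prop:slow}, and define the positive constants
\[
\chi=1-\frac{2\beta_1}{1+\beta_2},\quad\mu=\frac{2\chi(1+\beta_2)^2}{(1+\beta_2)^2-4\beta_1},\quad\zeta=\kappa-1+\nu,\quad\alpha=\frac1{\zeta\sqrt{\mu\chi}},\quad\iota=\frac12\sqrt{\frac\chi\mu}.
\]
They satisfy
\begin{equation}\label{eq:identities}
\zeta\alpha\iota=\frac1{2\mu},\qquad\zeta\alpha\chi=2\iota,\qquad\frac{\beta_1(1-\beta_2)}{(1+\beta_2)^2}+\frac\chi\mu=\frac\chi2.
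\end{equation}
Given an encodable $T$, take the pencil of Proposition~\ref{prop:pencil} for $T$ and $\alpha B$, and put $b=(n_0+1/\zeta,0,0)$.

We run \eqref{eq:filter}--\eqref{eq:residual} from a late time $t_0$. In this section, $o(1)$ denotes a quantity bounded by a sequence that tends to zero as $t\to\infty$ and that depends neither on $t_0$ nor on the starting state. Constants in $O(\cdot)$ are uniform in the same sense. In particular, an $o(1)$ quantity is small for all $t\ge t_0$ when $t_0$ is large. The next lemma, proved in Appendix~\ref{app:proofs}, propagates such bounds.

\begin{lemma}\label{lem:compare}
Let $a_t\in(0,1]$ with $\sum a_t=\infty$. If $x_t\ge0$, $x_{t_0}=o(1)$, and $x_{t+1}\le(1-a_t)x_t+a_to(1)$, then $x_t=o(1)$ for as long as the recursion holds.
\end{lemma}

\begin{proposition}\label{prop:discrete}
Fix $u^\circ\in S^{N-1}$. For every large $t_0$ there is a nonempty open set $\calW$ of states $(w_{t_0},m_{t_0})$ from which the following holds for all $t\ge t_0$. The matrix $A(\tilde w_t)$ is invertible, and both $w_t$ and $m_t$ equal $(1/\zeta,0,0)+o(1)$. There are unit vectors $u_t$ with $u_{t_0}=u^\circ+o(1)$ and
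\[
u_{t+1}=u_t+\gamma_t\big(W(u_t)+o(1)\big),\qquad[\msgn A(\tilde w_t)]_k=T(u_t)+o(1).
\]
\end{proposition}

\begin{proof}
We drop the index $t$, mark time $t+1$ with a prime, and write $\beta=\beta_2$ and $s=\gamma/\gamma'$.

\emph{Coordinates.} With $w=(c,p,q)$ and $m=(m^c,m^p,m^q)$, put
\[
P=\frac{(-1)^tp}\gamma,\qquad e=\frac{(-1)^t(m^p-p)}\gamma,\qquad Q=\frac q{\iota\gamma},\qquad f=\Big(m^c-c,\frac{m^q-q}\gamma\Big).
\]
Write $P+\beta_1e=ru$ with $r>0$ and $|u|=1$, so that $\tilde p=(-1)^t\gamma ru$. Put
\[
a=\ip{P}{u}-\frac12,\qquad v=e+\frac u{1+\beta}=v^\parallel u+v^\perp,\qquad v^\perp\perp u.
\]
Then
\begin{equation}\label{eq:coordinates}
P=(\tfrac12+a)u-\beta_1v^\perp,\qquad r=\tfrac\chi2+a+\beta_1v^\parallel.
\end{equation}
So $(c,f,Q,u,a,v)$ are coordinates on the state space near $a=0$, $v=0$. Let
\[
\omega=\frac1{1+\beta}\Big(\frac1{1+\beta}-\frac1\mu\Big).
\]
We take $\calW$ to be the set of states whose coordinates are at distance less than $\gamma_{t_0}^2$ from
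\[
c=1/\zeta,\quad f=0,\quad Q=u^\circ u^{\circ\top},\quad u=u^\circ,\quad a=0,\quad v=\gamma_{t_0}\omega W(u^\circ).
\]

Fix a small $\delta_0>0$ and suppose that, up to time $t$,
\begin{equation}\label{eq:bootstrap}
|c-1/\zeta|,\ |f|,\ |a|,\ |v|,\ |Q-uu^\top|\le\delta_0.
\end{equation}
We will show that all five quantities are $o(1)$ up to time $t+1$. For large $t_0$, induction then gives \eqref{eq:bootstrap} at all times.

Under \eqref{eq:bootstrap}, Proposition~\ref{prop:pencil} applies at $\tilde w$ with $\rho=\gamma r$. In particular
\[
R:=P+\frac{(-1)^t\nabla_ph(\tilde w)-u}\gamma=O(1).
\]
By \eqref{eq:residual} and the identity $m'-w'=\beta(m-w)+(w-w')$,
\begin{equation}\label{eq:Pe}
P'=s(u-P+\gamma R),\qquad e'=-s(\beta e+u+\gamma R).
\end{equation}
Substituting \eqref{eq:coordinates} gives two exact relations:
\begin{align}
r'u'/s&=\big(\tfrac\chi2-a-\beta_1\beta v^\parallel\big)u+\beta_1(1-\beta)v^\perp+(1-\beta_1)\gamma R,\label{eq:u}\\
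v'&=-s(\beta v+\gamma R)+\frac{u'-su}{1+\beta}.\label{eq:v}
\end{align}

\emph{Step 1: the variables $c$, $f$, and $v$.} By \eqref{eq:gradient}, $c'-1/\zeta=(1-\gamma)(c-1/\zeta)+O(\gamma^3)$. So $c=1/\zeta+o(1)$ by Lemma~\ref{lem:compare}. Since $c'-c=O(\gamma)$ and $q'-q=O(\gamma^2)$, we have $|f'|\le\beta|f|+O(\gamma)$. As $s\to1$, it follows that $f=O(\gamma)$.

Normalizing \eqref{eq:u} gives $u'-u=\frac{2\beta_1(1-\beta)}\chi v^\perp+O(\delta_0|v|+\gamma)$. Then \eqref{eq:v} gives
\[
v'=-\beta v^\parallel u+\varrho v^\perp+O(\delta_0|v|+\gamma),\qquad\varrho=-\beta+\frac{2\beta_1(1-\beta)}{1+\beta-2\beta_1}.
\]
As $\beta_1$ increases from $0$ to $\beta$, the number $\varrho$ increases from $-\beta$ to $\beta$. For small $\delta_0$ we therefore have $|v'|\le\frac{1+\beta}2|v|+O(\gamma)$, and so $v=O(\gamma)$. In particular $u'-u=O(\gamma)$. We also have $Q'-Q=O(\gamma)$.

Now apply \eqref{eq:gradient} with $\alpha B$ in place of $B$. Using the evenness of $B$ and \eqref{eq:identities}, we obtain
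\begin{equation}\label{eq:R}
R=\Big(\frac12+a+\zeta\sigma\Big(\frac\chi2+a\Big)-\frac{\ip{Q}{B(u)}}{2\mu}\Big)u+\frac{G(u,Q)}\mu+o(1).
\end{equation}

\emph{Step 2: the amplitude.} We have $\ip{u}{u'}=1+O(\gamma^2)$ and $\ip{v^\perp}{u'}=O(\gamma^2)$. Hence \eqref{eq:Pe}, \eqref{eq:R}, and \eqref{eq:schedule} give
\[
a'=-(1-K\gamma)a+\gamma\psi+o(\gamma),\qquad K=1-\nu+\zeta\sigma,\qquad\psi=\frac{1+\nu+\zeta\sigma\chi}2-\frac{\ip{Q}{B(u)}}{2\mu}.
\]
Here $K\ge\kappa$ because $\sigma\ge1$, and $\psi'-\psi=O(\gamma)$. So $\hat a=a-\gamma\psi/2$ satisfies $\hat a'=-(1-K\gamma)\hat a+o(\gamma)$. Lemma~\ref{lem:compare} gives $a=o(1)$, and thus $r=\chi/2+o(1)$.

\emph{Step 3: the axis.} Recall that $G\perp u$. Projecting $v'$ orthogonally to $u'$ instead of $u$ changes the result by $O(\gamma^2)$. So \eqref{eq:u} and \eqref{eq:v} now give
\begin{align*}
u'-u&=\frac2\chi\Big(\beta_1(1-\beta)v^\perp+(1-\beta_1)\frac{\gamma G}\mu\Big)+o(\gamma),\\
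(v^\perp)'&=-\beta v^\perp-\frac{\gamma G}\mu+\frac{u'-u}{1+\beta}+o(\gamma).
\end{align*}
Put $j=v^\perp/\gamma-\omega G$. Since $1-\beta_1-\beta_1(1-\beta)/(1+\beta)=\chi$, the last identity in \eqref{eq:identities} says that $\beta_1(1-\beta)\omega+(1-\beta_1)/\mu=\chi/2$. Using this and $G'-G=O(\gamma)$, the two equations become
\[
\frac{u'-u}\gamma=G+\frac{2\beta_1(1-\beta)}\chi j+o(1),\qquad j'=\varrho j+o(1).
\]
The choice of $\calW$ gives $j_{t_0}=o(1)$. By Lemma~\ref{lem:compare}, $j=o(1)$, and so $u'=u+\gamma G+o(\gamma)$.

\emph{Step 4: the memory.} By \eqref{eq:gradient}, $\nabla_qh(\tilde w)=\zeta\gamma\big(\iota Q-\frac{\alpha\chi}2B(u)\big)+o(\gamma)$. With \eqref{eq:schedule} and \eqref{eq:identities}, this gives
\[
Q'=s\big((1-\gamma)Q-\nabla_qh(\tilde w)/\iota\big)=Q+\gamma\big(B(u)-\kappa Q\big)+o(\gamma).
\]
Thus $(u,Q)$ takes an Euler step of \eqref{eq:slow} with error $o(\gamma)$. For small $\delta_0$, Proposition~\ref{prop:slow} gives $\calV'\le(1-c_1\gamma)\calV+o(\gamma)$ for some $c_1>0$. By Lemma~\ref{lem:compare}, $Q-uu^\top=o(1)$. This closes the induction and shows that $G=W(u)+o(1)$. The claims about $A(\tilde w_t)$ follow from Proposition~\ref{prop:pencil} and the evenness of $T$.
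\end{proof}

\subsection{Zero and random initialization}\label{ssec:init}

Call a random matrix \emph{standard} if its entries are uncorrelated, have mean zero, and have variance at most one. The usual Gaussian and random orthogonal initializations are standard.

\begin{proposition}\label{prop:init}
Let $A$, $b$, $t_0\ge1$, and $\calW$ be as in Proposition~\ref{prop:discrete}, and let $\delta>0$. There are a least-squares loss with two more measurements, not depending on $[X]_k$, and an open set $\calU\ni0$ such that the following holds for $X_0\in\calU$.

The full residual converges, and $\widetilde M_{t+1}$ is invertible for all $t\ge0$. In the original residual coordinates, $(w_{t_0},m_{t_0})\in\calW$. For $t\ge t_0$ these coordinates obey \eqref{eq:residual} for $(A,b)$, and $[O_t]_k=[\msgn A(\tilde w_t)]_k$. Moreover, a standard $X_0$ lies in $\calU$ with probability at least $1-\delta$.
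\end{proposition}

\begin{proof}
\emph{A path into $\calW$.} Any path $(w_0,\dots,w_{t_0})$ determines $m_t$ and $\tilde w_t$ through \eqref{eq:filter}. The linear maps from the path to $(w_{t_0},m_{t_0})$ and to each $\tilde w_t$ are onto, and $\det A$ is a nonzero polynomial. So there is a path $(w_t^\circ)$ that ends in $\calW$ and has every $A(\tilde w_t^\circ)$ invertible. Choose vectors $g_0,\dots,g_{t_0-1}$, from last to first, so that this path solves
\begin{equation}\label{eq:forced}
w_{t+1}=(1-\gamma_t)w_t+\gamma_t\Big(b-\nabla h(\tilde w_t)+2\sum_{t\le j<t_0}g_j\Big).
\end{equation}
By continuity, the solutions of \eqref{eq:forced} with $w_0$ near $w_0^\circ$ also reach $\calW$ through invertible matrices. They obey \eqref{eq:residual} afterwards and are uniformly bounded. We now produce the extra term in \eqref{eq:forced} with a two-dimensional clock.

\emph{The clock.} Put $\pi_t=\prod_{s<t}(1-\gamma_s)$. The filter \eqref{eq:filter} maps the constant sequence $1$ to $n_t=1-\beta_1\beta_2^t$. It therefore maps $(\pi_t)$ to $(n_t\bar\pi_t)$, where
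\[
\bar\pi_t=1-\sum_{s=1}^t(\pi_{s-1}-\pi_s)\frac{n_{t-s}}{n_t}\ge0.
\]
The sequence $n_t$ is positive and concave, so $n_{t-s}/n_t$ is nondecreasing in $t$. Hence $\bar\pi_t$ is strictly decreasing. Pick $\vartheta_j\in(\bar\pi_{j+1},\bar\pi_j)$ for $0\le j<t_0$.

Introduce residual coordinates $\xi=(\xi^1,\xi^2)$ and a large number $H$. Take $(w_0^\circ,2H,H)$ as the new target vector. Take as the new pencil the direct sum of $A(w)$ with the $1\times1$ blocks
\[
l_*=\Big\langle w_0^\circ-b-\sum_jg_j,\,w\Big\rangle+H\xi^1,\qquad l_j=\ip{g_j}{w}-\xi^1+(1+\vartheta_j)\xi^2.
\]
At $X_0=0$ the residual equals the target. Consider initial residuals near it. We claim that, at $(\tilde w_t,\tilde\xi_t)$, the entry $l_*$ is always positive, while $l_j$ is negative for $t\le j$ and positive for $t>j$.

Suppose this holds before time $t$. Then $w$ obeys \eqref{eq:forced} up to time $t$, and $\xi_t=H(1+\pi_t,1)+O(1)$, uniformly in $t$ and $H$. At time $t$ we get
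\[
l_*=H^2n_t(1+\bar\pi_t)+O(H),\qquad l_j=Hn_t(\vartheta_j-\bar\pi_t)+O(1).
\]
Both $n_t$ and $|\vartheta_j-\bar\pi_t|$ are bounded away from zero. So the claim follows by induction when $H$ is large. The signs are constant from time $t_0$ on, so $\xi_t$ converges.

\emph{Random initialization.} Finally, replace the new pencil $\hat A$ by $\frac1\ell I_\ell\otimes\hat A$. This changes neither its nuclear norm nor the top-left block of its sign. For a standard $X_0$, the initial residual has mean squared distance at most $\lambda^2\sum_i|\hat A_i|^2/\ell$ from the target. Let $\calU$ be the set of $X_0$ whose residual lies in the open neighborhood found above. That neighborhood does not depend on $\ell$, so Markov's inequality finishes the proof for large $\ell$.
\end{proof}

\subsection{Universality of \muon{} on the set of KKT points}\label{ssec:main}

\begin{theorem}\label{thm:main}
Let $k\ge1$, let $\Phi_0:\ball_k\to\ball_k$ be smooth, and let $\epsilon>0$. There is a smooth $\Phi:\R^{k\times k}\to\ball_k$ with $\|\Phi-\Phi_0\|_{C^1(\ball_k)}\le\epsilon$ and the following property. Let $\varphi$ be the flow of \eqref{eq:flow}, and let $\Lambda$ be any attractor of $\varphi$. Let $\delta>0$, and let $\lambda,\beta_1,\beta_2,(\eta_t)$ satisfy Assumptions 1 and 2.

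Then there are a least-squares loss with $(k^2+1)(2k^2+5)+3$ measurements, not depending on $[X]_k$, and an open set $\calU\ni0$ such that every run of \eqref{eq:muon} with $X_0\in\calU$ satisfies:
\begin{enumerate}
\item[(i)] Every $\widetilde M_{t+1}$ is invertible, $\calS(X_t)\to0$, and all limit points of $X_t$ solve \eqref{eq:problem}.
\item[(ii)] $[O_t]_k-\Phi(Y_t)\to0$. Consequently, for every $H>0$,
\begin{equation}\label{eq:track}
\max_{s:\;0\le\tau_s-\tau_t\le H}\big|Y_s-\varphi_{\tau_s-\tau_t}(Y_t)\big|\to0\quad\text{as }t\to\infty.
\end{equation}
\item[(iii)] The limit set of $Y_t$ is a forward invariant subset of $\Lambda$.
\end{enumerate}
A standard random $X_0$ lies in $\calU$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Take $\Phi$ and $T$ from Lemma~\ref{lem:dense}, and define the odd polynomial tangent field
\[
V(u)=\Pi_u\big(0,\;u_0T(u)-u_*\big).
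\]
The map $Z$ is invariant under complex scaling, so its derivative vanishes in the directions $u$ and $Ju$. Hence, for every $\kappa$,
\begin{equation}\label{eq:push}
DZ(u)\,W(u)=T(u)-Z(u)=\Phi(Z(u))-Z(u).
\end{equation}
Because $\op{\Phi}\le1$, every compact invariant set of \eqref{eq:flow} lies in $\ball_k$. Pick $Y^\circ\in\Lambda$, and let $u^\circ$ be the unit vector along $(1,Y^\circ)$. Apply Propositions~\ref{prop:discrete} and \ref{prop:init} with $t_0$ large. The number of measurements is $1+N+N(N+1)/2+2$, as claimed. Part (i) follows from Proposition~\ref{prop:init} and Lemma~\ref{lem:kkt}.

Put $Z_t=Z(u_t)$. While $\op{Z_t}\le2$, Proposition~\ref{prop:discrete} and \eqref{eq:push} give
\[
Z_{t+1}=(1-\gamma_t)Z_t+\gamma_t\big(\Phi(Z_t)+o(1)\big).
\]
For large $t_0$ this recursion preserves the bound $\op{Z_t}\le2$. Since $\Phi$ is real, Lemma~\ref{lem:compare} gives $\operatorname{Im}Z_t=o(1)$. So $\hat Y_t=\operatorname{Re}Z_t$ satisfies $\hat Y_{t_0}=Y^\circ+o(1)$ and
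\[
\hat Y_{t+1}=(1-\gamma_t)\hat Y_t+\gamma_t\big(\Phi(\hat Y_t)+o(1)\big),\qquad[O_t]_k=\Phi(\hat Y_t)+o(1).
\]
Subtracting from \eqref{eq:average} gives $Y_{t+1}-\hat Y_{t+1}=(1-\gamma_t)(Y_t-\hat Y_t)+o(\gamma_t)$. Thus $Y_t-\hat Y_t\to0$, and so $[O_t]_k-\Phi(Y_t)\to0$. The discrete Gr\"onwall inequality gives \eqref{eq:track}. It gives the same estimate for $\hat Y$, uniformly in $t_0$.

For (iii), choose $r>0$ so that the closed $r$-neighborhood $\mathcal N$ of $\Lambda$ is uniformly attracted to $\Lambda$. Choose $H_0>0$ so that $\varphi_\tau(\mathcal N)$ is within $r/2$ of $\Lambda$ for all $\tau\ge H_0$. For large $t_0$, the sequence $\hat Y$ starts in $\mathcal N$. By \eqref{eq:track} for $\hat Y$, it then returns to $\mathcal N$ along a sequence of times whose gaps in $\tau$ lie in $[H_0,H_0+1]$.

For any $H$, every late index $s$ therefore has a return time $t$ with $\tau_s-\tau_t\in[H,H+H_0+1]$. Applying \eqref{eq:track} again gives
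\[
\limsup_s\operatorname{dist}(\hat Y_s,\Lambda)\le\sup_{\tau\ge H,\;Y\in\mathcal N}\operatorname{dist}(\varphi_\tau(Y),\Lambda).
\]
The right side tends to zero as $H\to\infty$. Forward invariance of the limit set follows from \eqref{eq:track} and $\gamma_t\to0$.
\end{proof}

\begin{theorem}\label{thm:sets}
Let $k\ge2$ and $\epsilon>0$.
\begin{enumerate}
\item[(a)] Let $\Lambda_0\subset\operatorname{int}\ball_k$ be a hyperbolic attractor of a smooth vector field on $\R^{k\times k}$. In Theorem~\ref{thm:main}, one can choose $\Phi$ and $\Lambda$ so that $\Lambda$ is orbit equivalent to $\Lambda_0$ and within Hausdorff distance $\epsilon$ of it.
\item[(b)] Let $\Gamma\subseteq\ball_k$ be a continuum. One can choose $\Phi$ and $\Lambda$ so that, for all $X_0\in\calU$, the limit set of $Y_t$ is a closed curve within Hausdorff distance $\epsilon$ of $\Gamma$.
\end{enumerate}
Consequently, for any fixed hyperparameters, the Hausdorff closure of the family of limit sets of $Y_t$ on least-squares losses is exactly the family of continua in $\ball_k$.
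\end{theorem}

\begin{proof}
(a) Cut off the vector field away from $\Lambda_0$ to get a field $V_0$ with compact support in $\operatorname{int}\ball_k$. For small $s>0$, the map $\Phi_0(Y)=Y+sV_0(Y)$ sends $\ball_k$ into itself. Apply Theorem~\ref{thm:main} with a tolerance small enough for Fact~\ref{fact:stable} to apply to $sV_0$.

(b) Shrink $\Gamma$ slightly into $\operatorname{int}\ball_k$. Since $\Gamma$ is connected, there is a closed polygon with short edges and vertices in $\Gamma$ that visits every point of a fine net of $\Gamma$. The dimension is at least four, so a small perturbation turns this polygon into a smooth embedded circle. On a tubular neighborhood of the circle, take a field that moves along it and contracts the normal coordinates linearly. The circle is a hyperbolic attractor, so (a) applies and $\Lambda$ is a nearby periodic orbit. Its only nonempty forward invariant subset is $\Lambda$ itself.

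The last statement follows from (b) and Proposition~\ref{prop:necessary}, since a Hausdorff limit of continua is a continuum.
\end{proof}

\begin{remark}
The suspension of the Plykin attractor \cite{KH95} is a strange hyperbolic attractor of a flow in $\R^3$. After adding a contracting coordinate and rescaling, part (a) applies to it with $k=2$, that is, with $68$ measurements. Taking $\Gamma=\ball_k$ in part (b) gives runs whose block returns infinitely often to within $2\epsilon$ of every point of the ball.
\end{remark}

\begin{remark}
The nondifferentiability of the nuclear norm is essential. Suppose $\msgn$ is replaced by a continuous map $\nabla\mathcal K$, and the gradients converge to some $G_\infty$, as they do in our examples. Then \eqref{eq:average} forces $\lambda X_t\to\nabla\mathcal K(-G_\infty)$. In our examples $G_\infty$ is nonzero and singular.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

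Convergence of \muon{} to the KKT set cannot be strengthened to a rule for selecting a solution, even for least squares with exact gradients and zero initialization. On a block that the loss does not measure, the bound $\op{O_t}\le1$ is, up to approximation, the only restriction on the limiting equation. Feasibility and connectedness are, up to approximation, the only restrictions on the limit set.

\paragraph{Limitations.} Our losses are worst-case constructions. They depend on the momentum and the schedule, their matrix dimension is very large, and we do not claim stability under perturbations of the measurements. As in \cite{CLL25}, the matrix sign is exact, and by the preceding remark the mechanism does not persist forever under a fixed Newton--Schulz approximation. For a strange attractor, we prove that the iterates approach it and follow its flow, but not that they become dense in it. Finally, the construction uses an active constraint. We do not know whether universality holds when the data can be fitted inside the ball.

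\begin{thebibliography}{GSLW19}\small

\bibitem[AFP21]{AFP21} G.~Andrade, R.~Frongillo, and G.~Piliouras. Learning in matrix games can be arbitrarily complex. \emph{COLT}, 2021.

\bibitem[ALP22]{ALP22} S.~Arora, Z.~Li, and A.~Panigrahi. Understanding gradient descent on the edge of stability in deep learning. \emph{ICML}, 2022.

\bibitem[Bac15]{Bac15} F.~Bach. Duality between subgradient and conditional gradient methods. \emph{SIAM J. Optim.}, 25, 2015.

\bibitem[BAP26]{BAP26} P.~Beneventano, M.~Abdelmoneum, and T.~Poggio. The spectral dynamics and noise geometry of Muon. arXiv:2606.08388, 2026.

\bibitem[BCP24]{BCP24} J.~Bolte, C.~W. Combettes, and E.~Pauwels. The iterates of the Frank--Wolfe algorithm may not converge. \emph{Math. Oper. Res.}, 49, 2024.

\bibitem[Ben99]{Ben99} M.~Bena\"im. Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, 1999.

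\bibitem[BG17]{BG17} M.~Bena\"im and C.-E. Gauthier. Self-repelling diffusions on a Riemannian manifold. \emph{Probab. Theory Related Fields}, 169, 2017.

\bibitem[CDT+25]{CDT25} J.~Cohen, A.~Damian, A.~Talwalkar, J.~Z. Kolter, and J.~D. Lee. Understanding optimization in deep learning with central flows. \emph{ICLR}, 2025.

\bibitem[CLL25]{CLL25} L.~Chen, J.~Li, and Q.~Liu. Muon optimizes under spectral norm constraints. arXiv:2506.15054, 2025.

\bibitem[CLLL24]{CLLL24} L.~Chen, B.~Liu, K.~Liang, and Q.~Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. \emph{ICLR}, 2024.

\bibitem[FST25]{FST25} C.~Fan, M.~Schmidt, and C.~Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. arXiv:2502.04664, 2025.

\bibitem[GMB26]{GMB26} A.~Gonon, A.-A. Mu\c{s}at, and N.~Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.

\bibitem[GSLW19]{GSLW19} A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe. Quantum singular value transformation and beyond. \emph{STOC}, 2019.

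\bibitem[JJB+24]{JJB24} K.~Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

\bibitem[KH95]{KH95} A.~Katok and B.~Hasselblatt. \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.

\bibitem[LLZ26]{LLZ26} L.~Lai, T.~Lin, and J.~Zhang. Nonsmooth optimization via orthogonalized momentum. arXiv:2609.13677, 2026.

\bibitem[LSY+25]{LSY25} J.~Liu et al. Muon is scalable for LLM training. arXiv:2502.16982, 2025.

\bibitem[Moo26]{Moo26} J.~Moon. Zero-sum fictitious play cannot converge to a point. arXiv:2604.07544, 2026.

\bibitem[PKC+26]{PKC26} T.~Parshakova, A.~Khaled, M.~Crawshaw, G.~Garrigos, and R.~M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.

\bibitem[PXA+25]{PXA25} T.~Pethick et al. Training deep learning models with norm-constrained LMOs. \emph{ICML}, 2025.

\bibitem[QHH26]{QHH26} X.~Qu, P.~Huang, and S.~Horvath. Can Muon fine-tune Adam-pretrained models? arXiv:2605.10468, 2026.

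\bibitem[Sma76]{Sma76} S.~Smale. On the differential equations of species in competition. \emph{J. Math. Biol.}, 3, 1976.

\bibitem[SW25]{SW25} M.-E. Sfyraki and J.-K. Wang. Lions and Muons: Optimization via stochastic Frank--Wolfe. arXiv:2506.04192, 2025.

\bibitem[Val79]{Val79} L.~G. Valiant. Completeness classes in algebra. \emph{STOC}, 1979.

\bibitem[Wat92]{Wat92} G.~A. Watson. Characterization of the subdifferential of some matrix norms. \emph{Linear Algebra Appl.}, 170, 1992.

\end{thebibliography}

\appendix

\section{Deferred proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:links}]
Pad $T$ with zeros so that it is $a\times a$. On the exterior algebra $\bigwedge\R^N$, let $K(u)$ be the sum of the operator $u\wedge\cdot$ and its transpose. Then $K$ is linear in $u$, and $K(u)$ is symmetric with $K(u)^2=|u|^2I$ and $K(u)1=u$. In particular $K$ is a link.

Extend the contraction $C$ that represents $T$ by zero to $\mathcal E=(\bigwedge\R^N)^{\otimes L}\otimes\R^a$. Its Halmos dilation
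\[
\hat C=\begin{pmatrix}C&(I-CC^\top)^{1/2}\\(I-C^\top C)^{1/2}&-C^\top\end{pmatrix}
\]
is orthogonal on $\mathcal E\oplus\mathcal E$. Let $K_j$ act as $K(u)$ on the $j$th tensor factor of both summands. The compression of $K_1\cdots K_L\hat CK_L\cdots K_1$ to $(1^{\otimes L}\otimes\R^a)\oplus0$ is $T(u)$. Absorb $\hat C$ into a neighboring link and reorder the basis.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $S$ be the $L\times L$ matrix with ones on the superdiagonal, and put $E=sI+cS$. Define orthogonal matrices by $H'_1=I$, $H_j=U_jH'_j$, and $H'_{j+1}=V_jH_j$. The block matrix equals
\[
\operatorname{diag}(H_j)\,(E\otimes I_\ell)\,\operatorname{diag}(H'_j)^\top.
\]
This gives the first claims, with $\phi_L=\tr{E}$ and $\theta_L=\msgn(E)_{L1}$.

Since $\det E>0$, the matrix $\msgn(E)$ is a rotation. Any limit $O$ of these rotations as $s/c\downarrow0$ satisfies $\ip{O}{S}=\tr{S}=L-1$. So all superdiagonal entries of $O$ are $1$, and $\det O=1$ forces $O_{L1}=(-1)^{L-1}$.

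At $s=0$, the matrix $E^\top E$ has the eigenvalue $c^2$ with multiplicity $L-1$, and the simple eigenvalue $0$. By the holomorphic functional calculus, the sum and the product of the $L-1$ largest singular values of $E$ are analytic in $(s,c)$ near $s=0$. The remaining singular value is $|s|^L$ divided by this product, which is analytic when $L$ is even. Conjugation by $\operatorname{diag}((-1)^j)$ shows that $\phi_L$ is even in $s$. Homogeneity now gives the expansion, and convexity gives $\sigma_L\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:border}]
Write the matrix as $E(\rho)=ce_1e_1^\top+\rho E_1$, with $E_1=\left(\begin{smallmatrix}0&y^\top\\z&D\end{smallmatrix}\right)$. Near $\rho=0$ its top singular value $\sigma_1$ is simple, so the corresponding singular vectors are smooth in all the variables. By Gram--Schmidt, complete them to smooth orthogonal matrices $H_1,H_2$ that equal $I$ at $\rho=0$. Then
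\[
H_1^\top E(\rho)H_2=\sigma_1\oplus\rho\hat D,
\]
where $\hat D$ is smooth. Differentiating at $\rho=0$ shows that $\hat D=D$ there. So $E(\rho)$ is invertible for small $\rho>0$, and its sign
\[
O(\rho)=H_1\big(1\oplus\msgn\hat D\big)H_2^\top
\]
is smooth up to $\rho=0$, with $O(0)=1\oplus\Theta$. Hence $\tr{E(\rho)}=\ip{O(\rho)}{E(\rho)}$ is smooth up to $\rho=0$. By Fact~\ref{fact:sign}, its derivative in $\rho$ is $\ip{O(\rho)}{E_1}$, which equals $\tr{D}$ at $\rho=0$.

For the second derivative, write $\partial_\rho O(0)=O(0)\Omega$ with $\Omega$ skew-symmetric. The matrix $O(\rho)^\top E(\rho)$ is symmetric, and so is its derivative $O(0)^\top E_1-c\,\Omega e_1e_1^\top$ at zero. Comparing the off-diagonal blocks gives $\Omega_{21}=(\Theta^\top z-y)/c$. Since $\Theta^\top D$ is symmetric, the second derivative at zero is
\[
\ip{\Omega}{O(0)^\top E_1}=\ip{\Omega_{21}}{\Theta^\top z-y}=\frac{|\Theta^\top z-y|^2}c.
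\]
Taylor's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $\epsilon_t\downarrow0$ bound both $o(1)$ terms. Define $y_0=\epsilon_0$ and $y_{t+1}=(1-a_t)y_t+a_t\epsilon_t$. This sequence does not depend on $t_0$. It satisfies $y_t\ge\epsilon_t$, and it tends to zero because $\sum a_t=\infty$. By induction, $x_t\le y_t$ for $t\ge t_0$.
\end{proof}

\end{document}
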